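\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\eps}{\epsilon}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}

\title{Spectrum Estimation in Few Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurately the eigenvalues of a $d\times d$ matrix can be recovered from matrix--vector products issued in $r$ rounds of $n$ products each. A single round contains the sampling model of Kong and Valiant, and a single product per round contains the Lanczos method. We determine what is possible between these extremes. First, $\Theta(\max\{1,d^{1-2/\lceil k/r\rceil}\})$ products per round are necessary and sufficient to approximate the $k$th spectral moment of $S^TS$ within a constant factor. Second, for a symmetric matrix and $d^{1-2/J}\ll n\ll d^{1-2/(J+1)}$, the first $2rJ$ moments of the spectral distribution can be learned, and asymptotically nothing else can: the minimax error for any continuous spectral sum converges to the error of its best polynomial approximation of degree $2rJ$. Finally, when all the parameters grow, the minimax Wasserstein error has order $\log(d/n)/(r\log d)$ throughout the range $n(r\log d)^3\le d$. Our lower bounds hold for all adaptive algorithms. They follow from one total variation inequality, which we prove by an exact integration by parts against Wishart matrices.
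\end{abstract}

\section{Introduction}

The eigenvalues of a large matrix are often needed when the matrix is available only through its action on vectors. Two literatures address this task, and they report very different costs. In statistics, Kong and Valiant~\cite{KV} observe samples $S^Tx$, where $x$ is a random vector and $S$ is an unknown $d\times d$ matrix, and estimate the spectrum of the covariance $\Sigma=S^TS$. The $k$th moment of this spectrum costs about $d^{1-2/k}$ samples, and their consistent estimator of the whole spectrum uses $d^{1-o(1)}$. In numerical linear algebra, the Lanczos method recovers the spectrum of a large matrix to Wasserstein error $\eps$ from $O(1/\eps)$ products, with no dependence on $d$~\cite{CTU}.

The difference is feedback: the Lanczos method uses each answer to form its next query. Feedback has its own cost. A batch of products can be computed in parallel, or in one sweep over the matrix, while successive rounds must wait for one another. This suggests the question that we answer here: \emph{how many samples is a round of feedback worth, and how many rounds can a large batch of queries replace?}

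The answer for moments is that $r$ rounds replace $k$ by $\lceil k/r\rceil$ in the exponent $1-2/k$. For the whole spectrum, batches of $d^{1-\alpha}$ queries reduce the number of rounds from order $1/\eps$ to order $\alpha/\eps$, and no further.

\subsection{Setup and Definitions}

Let $A$ be an unknown real symmetric $d\times d$ matrix. Its \emph{spectral distribution} $\mu_A$ puts mass $1/d$ on each eigenvalue. An \emph{$(r,n)$-algorithm} chooses a matrix $X_t\in\R^{d\times n}$ in each round $t=1,\dots,r$ and receives $AX_t$. The choice may be any measurable function of a random seed and the earlier answers. The \emph{transcript} consists of the seed, the queries and the answers. Arithmetic is exact, and computation is not charged.

We measure error in the Wasserstein distance $W_1$, which is the $L_1$ distance between distribution functions. For two spectral distributions it equals $1/d$ times the $L_1$ distance between the sorted eigenvalues. The minimax risk is
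$$
\cR(d,r,n)=\inf_{(r,n)\text{-algorithms}}\ \sup_{\|A\|\le1}\ \E\,W_1(\hat\mu,\mu_A).
$$

For a general square matrix $S$, a query is a product with the symmetric matrix $\left(\begin{smallmatrix}0&S\\S^T&0\end{smallmatrix}\right)$, that is, one product with $S$ and one with $S^T$. The data in~\cite{KV} are thus obtained in one round. Upper bounds for symmetric matrices apply to this $2d\times2d$ matrix. Lower bounds for symmetric matrices apply by taking $S$ symmetric, in which case a query is worth two products.

Throughout, $U$ is a Haar distributed orthogonal matrix, $T_j$ is the $j$th Chebyshev polynomial, $\langle B,B'\rangle=\tr B^TB'$, and logarithms are natural. For continuous $f$, we write $\cE_K(f)$ for the least uniform error on $[-1,1]$ of a polynomial approximation to $f$ of degree at most $K$.

\subsection{Related Work}

\noindent\textbf{One Round: Samples and Sketches.}
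Li, Nguyen and Woodruff~\cite{LNW} estimated Schatten norms from Gaussian sketches by averaging products over cycles, and proved a lower bound that gives the threshold $d^{1-2/k}$ for samples. Kong and Valiant~\cite{KV} made the estimator efficient by restricting it to increasing cycles, extended it beyond Gaussian data, and recovered the spectrum from the moments. Yang~\cite{Yang} recently determined the dimension of general linear sketches for the non-even Schatten norms up to polylogarithmic factors. His lower bound joins two spectra by a path along which the low moments are constant, and integrates by parts on the orthogonal group. We also use such a path. All of these results concern non-adaptive measurements.

\medskip
\noindent\textbf{Many Rounds: Krylov Methods and Their Limits.}
Stochastic Lanczos quadrature and the kernel polynomial method achieve error $O(1/r)$ in $r$ rounds when $d$ is large~\cite{CTU,BKM,MMRS}. They estimate about $2r$ moments, and use extra vectors to reduce variance. Chewi et al.~\cite{Chewi} showed that block Krylov methods can simulate adaptive algorithms on rotationally invariant inputs. Derezi\'nski, Epperly and Meyer~\cite{DEM} proved that a spectral sum requires $t$ products if its function cannot be approximated in degree $t$, in dimension $d\gtrsim t^6$.

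The work closest to ours is that of Musco, Musco, Shah, Urschel and West~\cite{MMSUW}. They prove that $\Omega(1/\eps)$ products are needed to estimate the spectrum of a large matrix, by showing that $m$ queries reveal essentially no more than $4m$ moments when $m$ is small relative to $d$. This corresponds to the case $n=1$, $J=2$ of Theorem~\ref{thm:exact}(b) below. These lower bounds count the total number of products, so they do not restrict the number of rounds once the batches are large.

\medskip
\noindent\textbf{Passes over a Stream.}
Braverman et al.~\cite{BCKLWY} estimate Schatten norms in several passes by inserting independent Gaussian sketches between the factors of a matrix power. Our estimator has this form too. Braverman, Krauthgamer, Krishnan and Sinoff~\cite{BKKS} give algorithms that trade passes against space for sparse matrices.

\medskip
\noindent\textbf{Comparing Wishart Matrices.}
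A normalized $n\times n$ Wishart matrix with $d$ degrees of freedom is close in total variation to a Gaussian matrix when $n^3\ll d$~\cite{BDER,JL}. Ch\'etelat and Wells~\cite{CW} found further transitions for a single Wishart matrix at each of the scales $n=d^{1-2/J}$. We meet the same scales in comparing families of dependent, weighted Wishart matrices. We make the comparison directly, without approximating either density.

\subsection{Summary of Approach and Results}

After $r$ rounds of multiplying a Gaussian matrix $G$ by $A$, one knows $G^Tp(A)G$ for every polynomial $p$ of degree at most $2r$. A cycle of length $J$ in these matrices is an unbiased estimator of a moment of degree up to $2rJ$. The number of rounds therefore controls the degree of each edge of the cycle, and the batch size controls the length of the cycle. This estimator is a simple combination of known ideas. Our main contribution is to prove that no algorithm does better.

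\begin{theorem}[Moment Estimation]\label{thm:moment}
Fix integers $k,r\ge1$ and a real number $L>1$. Consider $(r,n)$-algorithms that, for every $d\times d$ matrix $S$, estimate $\tr (S^TS)^k$ within a factor $L$ with probability at least $3/4$. The least $n$ for which such an algorithm exists is
$$
\Theta\!\left(\max\left\{1,\ d^{\,1-2/\lceil k/r\rceil}\right\}\right),
$$
where the implied constants depend only on $k$ and $L$.
\end{theorem}

For example, the sixth moment takes order $d^{2/3}$ queries in one round, order $d^{1/3}$ in two rounds, and a constant number in three. The next theorem shows that the moments reached by the cycles are the only features of the spectral distribution that can be learned.

\begin{theorem}[Exactly $2rJ$ Moments]\label{thm:exact}
Fix $r\ge1$ and $J\ge2$, and let $K=2rJ$.
\begin{enumerate}
\item[(a)] For $J\le n\le d$ there is an $(r,n)$-algorithm that, whenever $\|A\|\le1$, returns unbiased estimates of $\int T_j\,d\mu_A$ for all $j\le K$, each with variance $O(d^{J-2}/n^J)$.
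\item[(b)] Let $\mu_0,\mu_1$ be distributions on $[-1,1]$ with the same first $K$ moments, and let $\eps>0$. For all large $d$ there are diagonal matrices $\Lambda_0,\Lambda_1$ with $\|\Lambda_i\|\le 1$ and $W_1(\mu_{\Lambda_i},\mu_i)\le\eps$ that have the following property. For every $n$ and every $(r,n)$-algorithm, the transcripts on $U\Lambda_0U^T$ and $U\Lambda_1U^T$ are within total variation distance
$$
C\,\sqrt{n^{J+1}/d^{J-1}},
$$
where $C$ depends only on $r$, $J$ and $\eps$.
\end{enumerate}
\end{theorem}

The two parts meet, and so they determine the limiting risk exactly.

\begin{cor}[Limiting Risk]\label{cor:limit}
Fix $r\ge1$ and $J\ge2$, let $K=2rJ$, and let $d\to\infty$ with $n/d^{1-2/J}\to\infty$ and $n/d^{1-2/(J+1)}\to0$. For every continuous $f$ on $[-1,1]$,
$$
\inf_{(r,n)\text{-algorithms}}\ \sup_{\|A\|\le1}\ \E\left|\hat f-\tfrac1d\tr f(A)\right|\ \longrightarrow\ \cE_{K}(f).
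$$
Moreover, every limit point of $\cR(d,r,n)$ lies between $(1-\delta_K)\frac{\pi}{2K}$ and $\frac{\pi}{2K}$, where $\delta_K\to0$ as $K\to\infty$.
\end{cor}

The limiting risk is thus a staircase in $\log n/\log d$. Increasing the batch from $\log d$ vectors to $d^{0.33}$ vectors gains nothing, while increasing it to $d^{0.34}$ raises the number of learnable moments from $4r$ to $6r$. Our last theorem allows the number of rounds to grow with the dimension, and the batches to be nearly linear in it.

\begin{theorem}[Main Theorem]\label{thm:main}
There are absolute constants $c,C>0$ such that, whenever $\Delta:=d/(nr^2\log d)\ge e^{16}$,
$$
c\,\frac{\log\Delta}{r\log d}\ \le\ \cR(d,r,n)\ \le\ C\,\frac{\log(d/n)}{r\log d}.
$$
In particular, if $d$ is large and $n(r\log d)^3\le d$, then $\cR(d,r,n)=\Theta\!\left(\frac{\log(d/n)}{r\log d}\right)$.
\end{theorem}

More generally, the bounds match up to a factor depending on $\delta$ when $n(r^2\log d)^{1+\delta}\le d$. With $n=1$, this gives error $\Theta(1/r)$ for fully sequential algorithms for all $r\le d^{1/2-\delta}$. The same rates hold for the eigenvalues of $\Sigma=S^TS$ when $\|S\|\le1$. For the upper bound, squaring is $2$-Lipschitz on $[-1,1]$. For the lower bound, take $S=(3I+A)/4$ and note that squaring does not shrink distances in $[1/2,1]$. We do not determine the risk when $nr^2\log d$ exceeds $d$, nor its limit at the critical batch sizes $n\asymp d^{1-2/J}$.

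All three lower bounds come from one inequality. It applies to spectra in which some eigenvalues have been set aside at fixed positions.

\begin{definition}
Let $\xi_0,\dots,\xi_{2r}$ be the roots of $T_{2r+1}$. An \emph{$(r,J,q)$-reservoir} is a list of eigenvalues in which each $\xi_l$ occurs $(J+1)q$ times.
\end{definition}

\begin{proposition}\label{prop:path}
Let $q\ge2rn+6$. For $\theta\in[0,1]$, let $\Lambda_\theta$ be a $d\times d$ diagonal matrix whose entries are an $(r,J,q)$-reservoir together with numbers $\lambda_i(\theta)\in[-1,1]$. Suppose that each $\lambda_i$ is continuous and piecewise $C^1$ with $|\dot\lambda_i|\le V$, and that $\sum_i\lambda_i(\theta)^j$ is constant for every $j\le2rJ$. Then the transcripts of any $(r,n)$-algorithm on $U\Lambda_0U^T$ and $U\Lambda_1U^T$ are within total variation distance
$$
2Vr^2d\left(\frac{16rn}{q}\right)^{(J+1)/2}.
$$
\end{proposition}

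To prove this, we differentiate the characteristic function of the Krylov data along the path. The constant moments cancel the first $J$ terms of a resolvent expansion. The remainder is a product of $J+1$ matrix polynomials, and each of them is integrated by parts against its own independent part of the reservoir. The outcome is a random cycle of length $J+1$. The lemma that bounds the variance of our estimator then bounds the total variation distance too.

\subsection{Organization of Paper}

Section~\ref{sec:moments} analyzes the cycle estimator, and Section~\ref{sec:spectrum} converts its output into eigenvalues. Together they give all the upper bounds. Section~\ref{sec:tv} proves Proposition~\ref{prop:path}, apart from a reduction to block Krylov methods that is deferred to Appendix~\ref{ap:lift}. Section~\ref{sec:lower} constructs the paths that give the lower bounds.

\section{Estimating the Spectral Moments}\label{sec:moments}

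\begin{algorithm}[H]
\caption{[Cycles of Krylov Blocks]}\label{alg:cycle}
\textbf{Input:} Access to $A$, and integers $r$ and $J\le n$.
\begin{enumerate}
\item Let $s=\lfloor n/J\rfloor$. Draw independent standard Gaussian matrices $G_1,\dots,G_J\in\R^{d\times s}$, and put $G_{J+1}=G_1$.
\item In round $t=1,\dots,r$, compute $A^tG_1,\dots,A^tG_J$.
\end{enumerate}
\textbf{Output:} For any polynomials $p_1,\dots,p_J$ of degree at most $2r$,
$$
\hat\tau(p_1,\dots,p_J)=s^{-J}\tr\prod_{b=1}^J\left(G_b^T\,p_b(A)\,G_{b+1}\right).
$$
\end{algorithm}

The output can be computed because $G_b^TA^{i+j}G_{b+1}=(A^iG_b)^T(A^jG_{b+1})$. When $r=1$ and $p_b(x)=x^2$, it averages those increasing cycles of~\cite{KV} that take one sample from each block.

Say that a random matrix $B$ has \emph{spread} $v$ if $\E B=0$ and $\E\langle B,Q\rangle^2\le v\|Q\|_F^2$ for every fixed $Q$. If $g$ is a standard Gaussian vector, then $gg^T-I$ has spread $2$.

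\begin{lemma}\label{lem:cycle}
Let $B_1,\dots,B_l$ be independent square matrices with spreads $v_1,\dots,v_l$, and let $Q_1,\dots,Q_l$ be fixed. Then
$$
\E\left[\big(\tr B_1Q_1\cdots B_lQ_l\big)^2\right]\le\prod_{i=1}^lv_i\|Q_i\|_F^2 .
$$
\end{lemma}

\begin{proof}
The trace is the inner product of $B_1\otimes\dots\otimes B_l$ with a tensor obtained by permuting the indices of $Q_1\otimes\dots\otimes Q_l$. That tensor has squared norm $\prod_i\|Q_i\|_F^2$. By independence, the second moment operator of $B_1\otimes\dots\otimes B_l$ is the tensor product of the second moment operators of the $B_i$. Its norm is at most $\prod_iv_i$.
\end{proof}

Given a nonempty set $\mathcal I\subseteq\{1,\dots,J\}$, cut the cyclic sequence $p_1,\dots,p_J$ just before each $p_b$ with $b\in\mathcal I$. This leaves $|\mathcal I|$ \emph{arcs}. Write $p_a$ for the product of the polynomials in the arc $a$.

\begin{lemma}\label{lem:var}
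The estimator satisfies $\E\hat\tau=\tr\prod_bp_b(A)$ and
$$
\Var\,\hat\tau\le\sum_{\mathcal I\ne\emptyset}(2/s)^{|\mathcal I|}\prod_{\text{arcs }a}\|p_a(A)\|_F^2 .
$$
\end{lemma}

\begin{proof}
Write $G_bG_b^T/s=I+B_b$, where the $B_b$ are independent with spread $2/s$. Then $\hat\tau=\tr\prod_b(I+B_b)p_b(A)$. Expand the product, and index each term by the set $\mathcal I$ of factors in which $B_b$ is chosen. The empty set gives the mean. The other terms are centered and uncorrelated, and Lemma~\ref{lem:cycle} bounds each of them.
\end{proof}

\subsection{Proof of the Upper Bound in Theorem~\ref{thm:moment}}

Let $A$ be the $2d\times2d$ symmetric matrix built from $S$, so that $\tr A^{2k}=2\tr(S^TS)^k$. By scaling, assume $\tr A^{2k}=1$. H\"older's inequality gives $\|A^g\|_F^2\le(2d)^{1-g/k}$ for $g\le k$, and we have $\|A^g\|_F^2\le1$ for $g\ge k$.

Let $J=\lceil k/r\rceil$, and let $p_b$ be the monomial of degree $\lfloor2kb/J\rfloor-\lfloor2k(b-1)/J\rfloor$. These degrees are at most $2r$ and sum to $2k$. Any $l$ cyclically consecutive degrees sum to at least $2kl/J-1$. Take $s=\lceil\kappa\max\{1,d^{1-2/J}\}\rceil$ for a constant $\kappa\ge2$. We claim that every term in Lemma~\ref{lem:var} is $O(1/\kappa)$, with a constant depending on $k$.

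If $J\le2$, every arc has degree $k$ or $2k$, and the claim is immediate. Suppose $J\ge3$. If all arcs have degree at most $k$, the term is at most
$$
(2/s)^{|\mathcal I|}(2d)^{|\mathcal I|-2}=O\big(\kappa^{-1}d^{\,2|\mathcal I|/J-2}\big)=O(1/\kappa).
$$
Otherwise exactly one arc has degree greater than $k$. The other arcs together contain $l\ge|\mathcal I|-1$ consecutive polynomials, of total degree $h\ge2kl/J-1$. The term is then at most
$$
(2/s)^{|\mathcal I|}(2d)^{|\mathcal I|-1-h/k}=O\big(\kappa^{-1}d^{\,2|\mathcal I|/J-1-h/k}\big).
$$
The last exponent is at most $2/J-1+1/k$, which is at most $0$ because $k\ge J\ge3$. This proves the claim. For large $\kappa$, Chebyshev's inequality gives the required accuracy with $n=Js$. \qed

\subsection{Chebyshev Moments}

The following proposition contains Theorem~\ref{thm:exact}(a), and its constants do not depend on $r$.

\begin{proposition}\label{prop:cheb}
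Let $1\le J\le n\le d$ and $\|A\|\le1$. For every $j\le2rJ$, Algorithm~\ref{alg:cycle} yields an unbiased estimate $\hat\beta_j$ of $\beta_j=\int T_j\,d\mu_A$ whose standard deviation is at most
$$
\eta:=\frac1d\left(\frac{54Jd}{n}\right)^{J/2}.
$$
\end{proposition}

\begin{proof}
For $j>2r$ we have $T_j=2T_{2r}T_{j-2r}-T_{|j-4r|}$. By induction on $J$, each $T_j$ with $j\le2rJ$ is therefore a linear combination of products of $J$ polynomials from $\{T_0,\dots,T_{2r}\}$, with coefficients whose absolute values sum to at most $3^{J}$. Let $d\hat\beta_j$ be the same combination of the corresponding outputs $\hat\tau$. Every arc satisfies $\|p_a(A)\|_F^2\le d$, and $s\ge n/(2J)$. By Lemma~\ref{lem:var}, each output has variance at most $(1+2d/s)^J\le(6Jd/n)^J$. The triangle inequality completes the proof.
\end{proof}

\section{From Moments to Spectrum}\label{sec:spectrum}

We pass from moments to a distribution by damping the Chebyshev series, as in the kernel polynomial method, and we weight the errors as in~\cite{MMRS}. To obtain the sharp constant we use Favard's damping factors.

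\begin{fact}[Favard~\cite{Favard}; see {\cite[Chapter~7]{DL}}]\label{fact:favard}
Let $\gamma_j=\frac{j\pi}{2K+2}\cot\frac{j\pi}{2K+2}\in[0,1]$ for $1\le j\le K$. If $g(\varphi)=\sum_{j\ge0}c_j\cos j\varphi$ is $1$-Lipschitz, then
$$
\Big\|g-c_0-\sum_{j=1}^K\gamma_jc_j\cos j\varphi\Big\|_\infty\le\frac{\pi}{2K+2}.
$$
\end{fact}

\begin{algorithm}[H]
\caption{[Chebyshev Moments to Eigenvalues]}\label{alg:spec}
\textbf{Input:} Estimates $\hat\beta_1,\dots,\hat\beta_K$, where $K=2rJ$.
\begin{enumerate}
\item Let $\tilde F$ be the distribution function of the signed measure $\tilde\mu$ on $[-1,1]$ with density
$$
\frac{1+2\sum_{j=1}^K\gamma_j\hat\beta_jT_j(x)}{\pi\sqrt{1-x^2}}.
$$
\item Take the increasing rearrangement of $\tilde F$ on $[-1,1]$, clip its values to $[0,1]$, and round them to the nearest multiple of $1/d$.
\end{enumerate}
\textbf{Output:} The distribution $\hat\mu$, with $d$ equal atoms, that has this distribution function on $(-1,1)$.
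\end{algorithm}

\begin{proposition}\label{prop:upper}
In the setting of Proposition~\ref{prop:cheb},
$$
\E\,W_1(\hat\mu,\mu_A)\le\frac{\pi}{4rJ}+2\eta+\frac1d.
$$
\end{proposition}

\begin{proof}
Let $f=\sum_jc_jT_j$ be $1$-Lipschitz on $[-1,1]$. Then $f(\cos\varphi)$ is $1$-Lipschitz, so Parseval's identity gives $\sum_jj^2c_j^2\le2$. Since $\int f\,d\tilde\mu=c_0+\sum_{j=1}^K\gamma_jc_j\hat\beta_j$, Fact~\ref{fact:favard} and the Cauchy--Schwarz inequality give
$$
\left|\int f\,d(\tilde\mu-\mu_A)\right|\le\frac{\pi}{2K+2}+\bigg(2\sum_{j=1}^K\frac{(\hat\beta_j-\beta_j)^2}{j^2}\bigg)^{1/2}.
$$
The last term does not depend on $f$, and its expectation is at most $\pi\eta/\sqrt3\le2\eta$. Both measures have total mass $1$, so the supremum of the left side over $f$ is $\|\tilde F-F\|_1$, where $F$ is the distribution function of $\mu_A$. Rearrangement and clipping are $L_1$ contractions that fix $F$. Rounding adds at most $1/d$.
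\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
The hypothesis implies $r\le\sqrt d$ and $54\log d\le d/n$. Take
$$
J=\max\left\{1,\left\lfloor\frac{\log d}{4\log(d/n)}\right\rfloor\right\}\ \ge\ \frac{\log d}{8\log(d/n)}.
$$
If $J=1$, then $\eta\le\sqrt{54/d}=O(1/r)$. If $J\ge2$, then $J\le\log d\le n$ and $\eta\le d^{-1}(d/n)^J\le d^{-3/4}$. In both cases Proposition~\ref{prop:upper} gives error $O(1/(rJ))$.
\end{proof}

\section{Moments and Total Variation Distance}\label{sec:tv}

In this section we prove Proposition~\ref{prop:path}. Put $m=rn$ and $D=2r$. For a standard Gaussian matrix $G\in\R^{d\times m}$, define the \emph{Krylov data}
$$
\cK(\Lambda)=\big(G^T\Lambda^jG\big)_{j=0}^{D}.
$$
The next statement is a version of the reduction of Chewi et al.~\cite{Chewi} in which the Krylov depth is the number of rounds rather than the number of queries. We prove it in Appendix~\ref{ap:lift}.

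\begin{proposition}\label{prop:lift}
For every $(r,n)$-algorithm there is a randomized map, not depending on $\Lambda$, that transforms $\cK(\Lambda)$ into a sample of the transcript on $U\Lambda U^T$.
\end{proposition}

It therefore suffices to compare $\cK(\Lambda_0)$ with $\cK(\Lambda_1)$. We need two tools. The first is a case of the Stein--Haff identity~\cite{Haff}.

\begin{lemma}\label{lem:wishart}
Let $W$ be the sum of $gg^T$ over $q\ge2m+6$ independent standard Gaussian vectors $g\in\R^m$, and let $\Xi=I-(q-m-1)W^{-1}$. Then $\Xi$ has spread $8/q$. For every purely imaginary symmetric matrix $M$,
\begin{equation}\label{eq:stein}
\E\big[\Xi\,e^{\tr(MW)/2}\big]=M\,\E\big[e^{\tr(MW)/2}\big].
\end{equation}
\end{lemma}

\begin{proof}
We use the first two moments of the inverse Wishart distribution~\cite{vR}. For real symmetric $M\prec I$, tilting by $e^{\tr(MW)/2}$ gives the Wishart distribution with scale $(I-M)^{-1}$. Under this distribution $W^{-1}$ has mean $(I-M)/(q-m-1)$. This proves~\eqref{eq:stein} for such $M$, and in particular $\E\Xi=0$. Both sides of~\eqref{eq:stein} are analytic on the complex symmetric matrices with $\operatorname{Re}M\prec I$, so the identity extends to these. The covariance formula reads
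$$
\E[\Xi_{ij}\Xi_{kl}]=\frac{2\delta_{ij}\delta_{kl}+(q-m-1)(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})}{(q-m)(q-m-3)}.
$$
Since $(\tr Q)^2\le m\|Q\|_F^2$, the matrix $\Xi$ has spread $2(q-1)/((q-m)(q-m-3))\le8/q$.
\end{proof}

The second tool is the stability of interpolation at the reservoir points.

\begin{lemma}\label{lem:interp}
There are polynomials $w_0,\dots,w_D$ such that $p(x)=\sum_lw_l(x)p(\xi_l)$ for every polynomial $p$ of degree at most $D$. On $[-1,1]$ they satisfy $\sum_lw_l(x)^2\le2$ and $\sum_lw_l'(x)^2\le2D^4$.
\end{lemma}

\begin{proof}
Take $w_l(x)=\big(1+2\sum_{j=1}^DT_j(\xi_l)T_j(x)\big)/(D+1)$. The discrete orthogonality of $T_0,\dots,T_D$ on the points $\xi_l$ gives the interpolation formula. It also gives
$$
\sum_lw_l^2=\frac{1+2\sum_{j=1}^DT_j^2}{D+1},\qquad \sum_l(w_l')^2=\frac{2\sum_{j=1}^D(T_j')^2}{D+1}.
$$
Now use $|T_j|\le1$ and $|T_j'|\le j^2$.
\end{proof}

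\subsection{Proof of Proposition~\ref{prop:path}}

Let $g_i\in\R^m$ be the row of $G$ that belongs to the eigenvalue $\lambda_i(\theta)$. Divide the rows that belong to the reservoir point $\xi_l$ into $J+1$ groups of $q$ rows, indexed by $b=0,\dots,J$. Let $W_{b,l}$ and $\Xi_{b,l}$ be the matrices of Lemma~\ref{lem:wishart} for these groups. The $g_i$ and the $W_{b,l}$ are all independent.

Let $M(x)$ be a polynomial of degree at most $D$ whose coefficients are purely imaginary symmetric $m\times m$ matrices. Set
$$
e_M=\exp\bigg(\frac12\sum_ig_i^TM(\lambda_i)g_i+\frac12\sum_{b,l}\tr\big(M(\xi_l)W_{b,l}\big)\bigg),\qquad\phi_\theta(M)=\E\,e_M .
$$
As a function of the coefficients of $M$, this is the characteristic function of $\cK(\Lambda_\theta)$.

\medskip
\noindent\textbf{Cancelling the low-order terms.}
A Gaussian integral gives $\E[e_M\,g_ig_i^T]=\phi_\theta\cdot(I-M(\lambda_i))^{-1}$. Differentiating under the expectation, we obtain
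$$
\dot\phi_\theta=\frac{\phi_\theta}{2}\sum_i\dot\lambda_i\,\tr\big[M'(I-M)^{-1}\big](\lambda_i).
$$
Substitute the identity $(I-M)^{-1}=\sum_{j=1}^{J}M^{j-1}+M^J(I-M)^{-1}$. For $j\le J$, the function $\tr M(x)^j$ is a polynomial of degree at most $2rJ$. Hence the hypothesis on the path gives
$$
\sum_i\dot\lambda_i\tr\big[M'M^{j-1}\big](\lambda_i)=\frac1j\,\frac{d}{d\theta}\sum_i\tr M(\lambda_i)^j=0.
$$
Only the remainder survives. Using the Gaussian integral again,
\begin{equation}\label{eq:remainder}
\dot\phi_\theta=\frac12\sum_i\dot\lambda_i\,\E\Big[e_M\;g_i^TM'(\lambda_i)M(\lambda_i)^Jg_i\Big].
\end{equation}

\medskip
\noindent\textbf{Integrating by parts.}
Define $\Xi_b(x)=\sum_lw_l(x)\Xi_{b,l}$. Since $M$ has degree at most $D$, Lemma~\ref{lem:interp} gives $M(x)=\sum_lw_l(x)M(\xi_l)$ and $M'(x)=\sum_lw_l'(x)M(\xi_l)$. Let $\E_b$ denote expectation over $W_{b,0},\dots,W_{b,D}$ alone. The variable $e_M$ factors over the independent matrices $W_{b,l}$, so~\eqref{eq:stein} gives
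$$
\E_b[e_M\,\Xi_b(x)]=M(x)\,\E_b[e_M],\qquad \E_b[e_M\,\Xi_b'(x)]=M'(x)\,\E_b[e_M].
$$
We use a different group $b$ for each of the $J+1$ matrix factors in~\eqref{eq:remainder}. This yields $\dot\phi_\theta=\E[e_MZ_\theta]$, where
$$
Z_\theta=\frac12\sum_i\dot\lambda_i\,g_i^TY_ig_i,\qquad Y_i=\Xi_0'(\lambda_i)\,\Xi_1(\lambda_i)\cdots\Xi_J(\lambda_i).
$$
The random variable $Z_\theta$ does not depend on $M$. We show below that $\E|Z_\theta|$ is bounded, so
$$
\sigma(\cdot)=\int_0^1\E\big[Z_\theta\,\mathbf 1\{\cK(\Lambda_\theta)\in\cdot\}\big]\,d\theta
$$
is a finite signed measure, and its Fourier transform is $\phi_1-\phi_0$. By uniqueness of Fourier transforms, $\sigma$ is the difference between the laws of $\cK(\Lambda_1)$ and $\cK(\Lambda_0)$. Their total variation distance is therefore at most $\frac12\int_0^1\E|Z_\theta|\,d\theta$.

\medskip
\noindent\textbf{Bounding the cycle.}
The factors of $Y_i$ are independent. By Lemmas~\ref{lem:wishart} and~\ref{lem:interp}, the first has spread $16D^4/q$ and the others have spread $16/q$. Put $\tau=D^2(16m/q)^{(J+1)/2}$. Lemma~\ref{lem:cycle}, with every $Q$ equal to the $m\times m$ identity, gives
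$$
\E(\tr Y_i)^2\le\tau^2,\qquad\E\big(\tr Y_i(g_ig_i^T-I)\big)^2\le2m\tau^2 .
$$
Now $g_i^TY_ig_i$ is the sum of these two traces. The traces of the second kind are uncorrelated for different $i$, because they are independent and centered given the reservoir. Hence
$$
\E|Z_\theta|\le\frac{V\tau}{2}\big(d+\sqrt{2md}\big)\le V\tau d,
$$
where we used $2m\le q\le d$. The total variation distance is at most $V\tau d/2$, which is the stated bound. \qed

\section{Spectra that Cannot Be Distinguished}\label{sec:lower}

We repeatedly use Le Cam's two-point bound. If the targets under two input distributions are at distance at least $\delta$, and the transcripts are within total variation distance $\omega$, then every estimator has expected error at least $\delta(1-\omega)/2$ under one of the two.

\subsection{Proof of Theorem~\ref{thm:exact}(b)}

We move the eigenvalues from $\mu_0$ to $\mu_1$ one small group at a time, while a few other eigenvalues shift to keep the moments fixed. Assume $\eps\le1$, let $\eps_0=\eps/5$, and let $N$ be a large constant chosen below. The diagonal of $\Lambda_\theta$ consists of the following entries, padded with zeros:
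\begin{enumerate}
\item an $(r,J,q)$-reservoir with $q=\lfloor\eps_0d/((J+1)(2r+1))\rfloor$;
\item $K$ \emph{correctors} $z_1(\theta),\dots,z_K(\theta)$, each repeated $u=\lfloor\eps_0d/K\rfloor$ times, which start at fixed distinct points of $(-1,1)$;
\item $N$ groups of $h=\lfloor(1-2\eps_0)d/N\rfloor$ entries each.
\end{enumerate}

By rounding distribution functions, choose points $a_1,\dots,a_h$ and $b_1,\dots,b_h$ in $[-1,1]$ whose empirical distributions are within $W_1$ distance $2/h$ of $\mu_0$ and $\mu_1$, respectively. Since $x^j$ is $j$-Lipschitz and the moments agree, $|\sum_i(a_i^j-b_i^j)|\le4K$ for $j\le K$. Every group starts at $(a_i)$. The $t$th group moves linearly to $(b_i)$ during the interval $[(t-1)/N,t/N]$.

Let $y_j(\theta)$ be the change since time $0$ in the sum of the $j$th powers of all the group entries. Each completed group contributes at most $4K$ in absolute value, and the moving group contributes at most $2h$. So, for $j\le K$,
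$$
|y_j|\le4KN+2d/N,\qquad|\dot y_j|\le2Kd .
$$
We require the correctors to satisfy
$$
\sum_lz_l(\theta)^j=\sum_lz_l(0)^j-y_j(\theta)/u,\qquad j=1,\dots,K.
$$
The map $z\mapsto(\sum_lz_l^j)_{j\le K}$ has a nonsingular Jacobian at $z(0)$, by Vandermonde's determinant. It therefore has a $C^1$ inverse, with bounded derivative and values in $(-1,1)^K$, on a ball about the image of $z(0)$. Choose $N$, depending only on $K$ and $\eps$, so that the right side above lies in this ball for all large $d$. This defines the correctors.

The resulting path preserves the first $K$ moments, and its speed $V$ is bounded in terms of $K$ and $\eps$. If $q\ge2rn+6$, Proposition~\ref{prop:path} bounds the total variation distance by $O(d\,(n/d)^{(J+1)/2})$, as claimed. Otherwise $n=\Omega(d)$, and the claimed bound exceeds $1$ once $C$ is large. Finally, the groups contain a fraction $1-2\eps_0-o(1)$ of the entries, so $W_1(\mu_{\Lambda_i},\mu_i)\le4\eps_0+o(1)\le\eps$. \qed

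\subsection{Proof of the Lower Bound in Theorem~\ref{thm:moment}}

Let $J=\lceil k/r\rceil$. There is nothing to prove if $J\le2$, so assume $J\ge3$. For $0<a\le1/2$, let $\mu_0$ be uniform on the points $x_j=aj/(2k)$, $j=1,\dots,2k$. Let $\ell_j$ be the Lagrange polynomials of these points, so that $|\ell_j(1)|\le(2k/a)^{2k-1}$. Define
$$
\mu_1=\mu_0+\zeta\Big(\delta_1-\sum_j\ell_j(1)\,\delta_{x_j}\Big),\qquad\zeta=\frac{a^{2k-1}}{(2k)^{2k}} .
$$
Then $\mu_1$ is a probability distribution with the same first $2k-1$ moments as $\mu_0$. The moment of order $2k$ is at most $a^{2k}$ for $\mu_0$ and at least $\zeta$ for $\mu_1$. Fix $a$ so that $\zeta>2L^2a^{2k}$.

Since $2r(J-1)<2k$, Theorem~\ref{thm:exact}(b) applies with $J-1$ in place of $J$. For a small enough constant $\eps$, it gives matrices with $\tr\Lambda_1^{2k}>L^2\tr\Lambda_0^{2k}$. On the inputs $S=U\Lambda_iU^T$, an algorithm as in Theorem~\ref{thm:moment} identifies $i$ with probability at least $3/4$. Its two transcripts are therefore at total variation distance at least $1/2$. This forces $n^J/d^{J-2}=\Omega(1)$. \qed

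\subsection{Proof of Corollary~\ref{cor:limit}}

In the stated regime, the number $\eta$ of Proposition~\ref{prop:cheb} tends to $0$. Let $\sum_{j\le K}c_jT_j$ be a best approximation to $f$. The estimator $\sum_jc_j\hat\beta_j$ has expected error at most $\cE_K(f)+o(1)$.

For the lower bound we use the standard duality between approximation and moment matching~\cite{LNS}. Assume $\cE_K(f)>0$. By the Hahn--Banach theorem there is a signed measure of norm $1$ that annihilates the polynomials of degree at most $K$ and integrates $f$ to $\cE_K(f)$. Twice its positive and negative parts are distributions $\mu_1$ and $\mu_0$ with the same first $K$ moments, and $\int f\,d(\mu_1-\mu_0)=2\cE_K(f)$. Apply Theorem~\ref{thm:exact}(b) and Le Cam's bound, let $d\to\infty$, and then let $\eps\to0$. This proves the first claim.

Proposition~\ref{prop:upper} gives $\limsup\cR\le\pi/(2K)$. The first claim gives $\liminf\cR\ge\rho_K$, where $\rho_K$ is the supremum of $\cE_K(f)$ over $1$-Lipschitz $f$. It remains to recall why $\liminf_KK\rho_K\ge\pi/2$, a result of Nikolskii~\cite{Nik}.

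Fix $\ell\ge1$, and put $N=K+2\ell+1$ and $x_j=\cos(j\pi/N)$ for $0\le j\le N$. By discrete orthogonality, $\sum_j(-1)^j(1-x_j^2)^\ell p(x_j)=0$ whenever $\deg p\le K$. Let $h_j$ be half the distance from $x_j$ to the nearest other node. The piecewise linear function with $f(x_j)=(-1)^jh_j$ is $1$-Lipschitz, and $h_j=\frac{\pi}{2N}\sin(j\pi/N)+O(N^{-2})$. As $K\to\infty$,
$$
\cE_K(f)\ge\frac{\sum_j(1-x_j^2)^\ell h_j}{\sum_j(1-x_j^2)^\ell}=(1+o(1))\,\frac{\pi}{2K}\cdot\frac{\int_0^\pi\sin^{2\ell+1}\varphi\,d\varphi}{\int_0^\pi\sin^{2\ell}\varphi\,d\varphi}.
$$
The ratio of the integrals tends to $1$ as $\ell\to\infty$. \qed

\subsection{Proof of the Lower Bound in Theorem~\ref{thm:main}}

Here $r$ and $J$ may grow, so we need an explicit path. We use the level sets of a Chebyshev polynomial, a variant of the construction in~\cite[Proposition~2]{KV}. Set
$$
J=\left\lceil\frac{8\log d}{\log\Delta}\right\rceil,\qquad k=2rJ+1,\qquad q=\left\lfloor\frac{d}{2(J+1)(2r+1)}\right\rfloor .
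$$
Since $d\ge\Delta\ge e^{16}$, we have $J+1\le\log d$ and $k\le d/2$. We also have
$$
q\ge\frac{d}{12r\log d}=\frac{\Delta rn}{12}\ge2rn+6 .
$$

Let $x_1(\theta)<\dots<x_k(\theta)$ be the solutions of $T_k(x)=\theta-1/2$, for $\theta\in[0,1]$. Let $\Lambda_\theta$ consist of an $(r,J,q)$-reservoir, $\lfloor d/(2k)\rfloor$ copies of each $x_j(\theta)$, and zeros. Only the constant coefficient of $T_k(x)-\theta+1/2$ varies. By Newton's identities, the power sums of the $x_j$ are constant up to order $k-1=2rJ$, and $\sum_jx_j^2=k/2$.

From $|T_k'(x)|=k\sqrt{1-T_k(x)^2}/\sqrt{1-x^2}$ we see that each root moves monotonically, with
$$
\frac{1-x_j^2}{k}\le|\dot x_j|\le1 .
$$
Summing the lower bounds gives $\sum_j|x_j(1)-x_j(0)|\ge1/2$. The fixed entries cancel in the difference of the distribution functions, so
$$
W_1(\mu_{\Lambda_0},\mu_{\Lambda_1})\ge\frac1d\left\lfloor\frac{d}{2k}\right\rfloor\cdot\frac12\ge\frac{1}{8k}.
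$$

On the other hand, Proposition~\ref{prop:path} applies with $V=1$. Since $192/\Delta\le\Delta^{-1/2}$, it bounds the total variation distance between the transcripts by
$$
2r^2d\,(192/\Delta)^{(J+1)/2}\le2r^2d\,\Delta^{-J/4}\le2r^2/d\le1/2 .
$$
Le Cam's bound gives $\cR\ge1/(32k)$, and $k\le27r\log d/\log\Delta$. This proves the lower bound. For the last sentence of the theorem, note that $n(r\log d)^3\le d$ implies $\Delta\ge(d/n)^{1/3}\ge\log d$. \qed

\newpage
\noindent{\LARGE\textbf{Supplementary Material}}
\appendix

\section{Proof of Proposition~\ref{prop:lift}}\label{ap:lift}

The simulation rotates the input between rounds, so that each new query lands in a Krylov space that has already been computed. The idea is due to Chewi et al.~\cite{Chewi}.

Fix the seed, so that the algorithm is deterministic. Call a random matrix a \emph{Haar copy} if it has the law of $U\Lambda U^T$. For a run of the algorithm, let $\cH_t$ be the history of the first $t$ rounds. Let $\cL_t$ be the span of all queries and answers in $\cH_t$, and let $\Gamma_t$ be the group of orthogonal matrices that fix $\cL_t$ pointwise.

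\begin{lemma}\label{lem:inv}
Run the algorithm on a Haar copy $B$. Let $R\in\Gamma_t$ be a function of $\cH_t$ and of randomness independent of $B$. Then $RBR^T$ is a Haar copy, and the run on $RBR^T$ has the same history $\cH_t$.
\end{lemma}

\begin{proof}
For each query $X$ in $\cH_t$ we have $RBR^TX=RBX=BX$, so the history is unchanged. It remains to show that the conditional law of $B$ given $\cH_t$ is invariant under conjugation by $\Gamma_t$. This holds for $t=0$, and we proceed by induction.

Condition on $\cH_{t-1}$, which determines $X_t$. Let $\gamma$ be an independent Haar element of the subgroup of $\Gamma_{t-1}$ that fixes the columns of $X_t$. By induction, $B$ has the same conditional law as $\gamma B\gamma^T$. The answer to $X_t$ on the latter matrix is $Y=\gamma BX_t$. Given $B$ and $Y$, the element $\gamma$ is uniform on a coset $\Gamma'\gamma_0$, where $\Gamma'$ is the group fixing $\cL_{t-1}$, $X_t$ and $Y$. This group is $\Gamma_t$. The conditional law of $\gamma B\gamma^T$ given $Y$ is thus a mixture of $\Gamma_t$-invariant laws.
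\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lift}]
Let $A$ be a Haar copy, and let $G=[G_1,\dots,G_r]$ be an independent standard Gaussian matrix with blocks $G_t\in\R^{d\times n}$. Put $\cD=[G,AG,\dots,A^rG]$.

The law of $\cD$ is invariant under left multiplication by orthogonal matrices. So $\cD$ can be sampled from its Gram matrix: take any matrix with $d$ rows and that Gram matrix, and apply an independent Haar rotation. The Gram matrix has blocks $G^TA^{i+j}G$, and $(G^TA^jG)_{j\le2r}$ has the law of $\cK(\Lambda)$. It therefore suffices to simulate the transcript from $\cD$.

We construct orthogonal matrices $O_0=I,O_1,\dots,O_r$. Write $A_t=O_tAO_t^T$, and let $\cH_t$ and $\cL_t$ refer to the run on $A_t$. We maintain three properties:
\begin{enumerate}
\item $A_t$ is a Haar copy, and $O_t$ is a function of $(A,G_1,\dots,G_t)$;
\item $O_t$ and $\cH_t$ can be computed from $\cD$, without knowledge of $\Lambda$;
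\item $O_t^T\cL_t\subseteq\spn[G,AG,\dots,A^tG]$.
\end{enumerate}
They hold for $t=0$. Suppose that they hold for $t-1$, and let $X_t$ be the next query.

The matrix $\tilde G=O_{t-1}G_t$ is standard Gaussian and independent of $A_{t-1}$. Let $\Pi$ be the projection onto $\cL_{t-1}^\perp$. Almost surely $\Pi\tilde G$ has rank $\min\{n,\dim\cL_{t-1}^\perp\}$, which is at least the rank of $\Pi X_t$. By Gram--Schmidt we can choose $R\in\Gamma_{t-1}$, as a measurable function of $(\cH_{t-1},\tilde G)$, such that
$$
\spn\Pi X_t\subseteq R\,\spn\Pi\tilde G .
$$
Set $O_t=RO_{t-1}$. By Lemma~\ref{lem:inv}, $A_t$ is a Haar copy and the run on $A_t$ begins with $\cH_{t-1}$. Its next query is therefore $X_t$. By the choice of $R$,
$$
O_t^T\spn X_t\ \subseteq\ O_{t-1}^T\cL_{t-1}+\spn G_t\ \subseteq\ \spn[G,AG,\dots,A^{t-1}G].
$$
Hence $O_t^TX_t=[G,\dots,A^{t-1}G]\,Q$ for a matrix $Q$ that can be computed from $\cD$. The answer is
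$$
A_tX_t=O_t\,[AG,\dots,A^tG]\,Q,
$$
which can also be computed from $\cD$. Since $O_t^T$ and $O_{t-1}^T$ agree on $\cL_{t-1}$, all three properties hold for $t$. At $t=r$ we have computed from $\cD$ the full transcript on the Haar copy $A_r$.
\end{proof}

\end{document}
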